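# Optimal Regularization of $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned a $P_0$ complementarity problem in $\mathbb R^n$ can be made, in the worst case, by a perturbation with small Lipschitz constant $\varepsilon$. Conditioning is measured by the constant in the natural residual error bound, taken uniformly over the constant term of the problem. For continuously differentiable Lipschitz $P_0$-functions, Tikhonov regularization gives $O(\varepsilon^{-n})$, and this order occurs even for linear problems. We prove that every $P_0$-matrix has a linear regularization of order $O(\varepsilon^{-\lceil n/2\rceil})$, with an implied constant depending on the matrix. In each dimension we exhibit a matrix for which no regularization, linear or nonlinear, has a smaller order. For nonlinear problems there is no such gain: for each $n\ge2$, every regularization of a certain analytic Lipschitz $P_0$-function has order at least $\varepsilon^{-n}$.

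**Key Words.** Complementarity problem, $P_0$-matrix, Regularization, Error bound, Principal minors, Lower bound.

**AMS Classification.** 90C33, 90C31, 15A15.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP$(F)$ asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

A regularization method replaces $F$ by a nearby map whose problem is better conditioned. The usual choice is the Tikhonov regularization $F_\varepsilon(x)=F(x)+\varepsilon x$. It was studied for $P_0$-matrices by Venkateswaran [17] and for $P_0$-functions by Facchinei and Kanzow [7], who also showed by examples that some of its properties in the monotone case are lost.

Sun [15] built a Newton method on $F_\varepsilon$. If $F$ is monotone and $L$-Lipschitz and his parameter $t$ equals $\frac12$, the iterates are bounded exactly when (1.1) is solvable [15, Theorem 4.3]. The proof matches two estimates. The iterates have regularized residual $O(\varepsilon)$, and the regularized problem has an error bound with constant $(1+\varepsilon+L)/\varepsilon$ [15, Lemma 2.4]. For $P_0$-functions the second estimate fails, and the constant can have order $\varepsilon^{-n}$. We ask how much of this loss is caused by the term $\varepsilon x$, and how much cannot be avoided by any regularization.

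We allow every perturbation that has Lipschitz constant $\varepsilon$ and vanishes at the origin. It may be nonlinear and may depend on $F$. As in [15, Lemma 2.4], one error bound constant must serve for all the problems obtained by adding a constant vector to $F$. The worst-case orders as $\varepsilon\downarrow0$, for a fixed map in dimension $n\ge2$, turn out to be as follows.

| Class of maps | Tikhonov regularization | Best regularization |
|---|---|---|
| Linear $P_0$ | $\varepsilon^{-n}$ | $\varepsilon^{-\lceil n/2\rceil}$ |
| Lipschitz $C^1$ $P_0$ | $\varepsilon^{-n}$ | $\varepsilon^{-n}$ |

The middle column is elementary. The last column is the contribution of this paper, and its main part is the upper bound for an arbitrary $P_0$-matrix. We also find the sharp growth of points with residual $O(\varepsilon)$ on solvable linear $P_0$ problems. Under the best regularization with a finite error bound constant, it is $\varepsilon^{1-\lceil n/2\rceil}$ in the worst case. Thus the boundedness principle in [15, Proposition 2.2] can be restored for all $P_0$-matrices by such a change of regularization if and only if $n\le2$.

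Error bounds for a given $P$-matrix were obtained by Mathias and Pang [11] and by Chen and Xiang [3], [4]. For linear maps, the quantity that we minimize is the constant of [3]. E.-Nagy and Végh [6] optimize a different measure, the handicap of a sufficient matrix, over diagonal rescalings. We know of no earlier result on the best error bound constant among all $P$-matrices near a $P_0$-matrix.

Three ideas are borrowed. The symmetric perturbation of a complementary pair appears in the smoothing function of Huang, Han, Xu, and Zhang [9]. The use of the Desnanot–Jacobi identity to factor expressions in principal minors is developed by Al Ahmadieh and Vinzant [1]; see also Hartfiel and Loewy [8]. The control of cycle products is due to Rump [14] and was recently applied to complementarity problems by Ma, Végh, and Vladu [10].

Section 2 defines the condition number and collects basic facts. Section 3 constructs two regularizations, and Section 4 bounds their condition numbers. Sections 5 and 6 give the lower bounds for linear and nonlinear problems. Section 7 concludes.

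We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm and the spectral norm, $N=\{1,\dots,n\}$, and $\triangle$ is the symmetric difference. The set of diagonal matrices with entries in $[0,1]$ is $\mathcal D$, and $D_U\in\mathcal D$ is the coordinate projection onto $U\subseteq N$. We write $p_U(A)=\det A_{UU}$, with $p_\emptyset=1$. If $p_U(A)\neq0$, then $X_U(A)$ is the $n\times n$ matrix that has $A_{UU}^{-1}$ in position $U\times U$ and zeros elsewhere. The digraph of $A$ has an arc $i\to j$ when $A_{ij}\ne0$, and $A$ is *irreducible* if this digraph is strongly connected. Every $1\times1$ matrix counts as irreducible. Cycles have no repeated vertices and may be loops. A matrix is identified with the linear map that it defines.

## 2. Some Preliminaries

A $P_0$-matrix ($P$-matrix) has nonnegative (positive) principal minors. A map $F$ is a $P_0$-function ($P$-function) if, whenever $x\ne y$, the product $(x_i-y_i)(F_i(x)-F_i(y))$ is nonnegative (positive) for some $i$ with $x_i\neq y_i$. For linear maps the two notions agree [5]. The Jacobians of a differentiable $P_0$-function are $P_0$-matrices.

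For continuous $R:\mathbb R^n\to\mathbb R^n$ and $q\in\mathbb R^n$, the solutions of NCP$(R+q)$ are the zeros of the natural residual

$$W_{R,q}(x)=\min\{x,R(x)+q\}.$$

**Definition 2.1.** A map $R$ is an *$\varepsilon$-regularization* of $F$ if $R(0)=F(0)$ and $R-F$ is $\varepsilon$-Lipschitz. The *condition number* $\kappa(R)$ is the least constant $\kappa$ such that

$$\|x-y\|\le\kappa\,\|W_{R,q}(x)-W_{R,q}(y)\|\qquad\text{for all }x,y,q\in\mathbb R^n. \tag{2.1}$$

If there is no such constant, we set $\kappa(R)=\infty$.

When $x$ solves NCP$(R+q)$, inequality (2.1) is an error bound for $y$. Applied to translates of a monotone $L$-Lipschitz map $F$, Lemma 2.4 of [15] says that $\kappa(F_\varepsilon)\le(1+\varepsilon+L)/\varepsilon$.

**Lemma 2.1.** *Let $R$ be continuous. Then $\kappa(R)$ is the least $\kappa$ such that*

$$\|x-y\|\le\kappa\,\|(I-D)(x-y)+D(R(x)-R(y))\|\quad\text{for all }x,y\in\mathbb R^n,\ D\in\mathcal D. \tag{2.2}$$

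*If $\kappa(R)<\infty$, then*

(i) *$R$ is a $P$-function, and NCP$(R+q)$ has a unique solution for every $q$;*

(ii) *wherever $R'(x)$ exists, it is a $P$-matrix and $\kappa(R'(x))\le\kappa(R)$.*

*Proof.* The $i$th component of $W_{R,q}(x)-W_{R,q}(y)$ is a continuous function of $q_i$ lying between $x_i-y_i$ and $R_i(x)-R_i(y)$. It equals the first number for large $q_i$ and the second for large $-q_i$. Hence (2.1) and (2.2) are equivalent.

If $(x_i-y_i)(R_i(x)-R_i(y))\le0$ for all $i$, some $D$ makes the right side of (2.2) vanish, so $x=y$. Thus $R$ is a $P$-function. By (2.1), the map $W_{R,q}$ is injective and has closed range. Its range is open by invariance of domain, so it is bijective. This proves (i). For (ii), put $y=x+sv$ in (2.2), divide by $s$, let $s\downarrow0$, and apply (i) to $R'(x)$. $\square$

For a $P$-matrix $A$, put $\rho(A)=\max_U\|X_U(A)\|$. The following reduction to principal submatrices is standard; compare [3], [4].

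**Lemma 2.2.** *If $A$ is a $P$-matrix, then $\kappa(A)=\max_U\|(I-D_U+D_UA)^{-1}\|$ and*

$$\rho(A)\le\kappa(A)\le1+(1+\|A\|)\rho(A).$$

*Proof.* By (2.2), $\kappa(A)$ is the supremum of $\|(I-D+DA)^{-1}\|$ over $\mathcal D$. The determinant and the adjugate of $I-D+DA$ are affine in each diagonal entry of $D$. At $D=D_U$ the determinant is $p_U(A)>0$. Therefore each inverse is a convex combination of the matrices

$$(I-D_U+D_UA)^{-1}=X_U+(I-X_UA)(I-D_U).$$

These have $A_{UU}^{-1}$ as their $U\times U$ block, and the assertions follow. $\square$

**Remark.** The condition number also governs the linear systems in [15]. For $C^1$ maps $R$, the Fischer–Burmeister Newton matrices in the variable $x$ have the form $-\Lambda(I-D+DR'(x))$. Here $D\in\mathcal D$, and $\Lambda$ is diagonal with entries in $[2-\sqrt2,2+\sqrt2]$. Their inverses thus have norm at most $\kappa(R)/(2-\sqrt2)$. If $R$ is a $P$-matrix, the norm $\kappa(R)$ occurs for suitable $x$ and $q$, by Lemma 2.2.

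**Proposition 2.1.** *Let $F$ be a continuously differentiable $L$-Lipschitz $P_0$-function. Then $\kappa(F_\varepsilon)\le(1+L)^{n-1}\varepsilon^{-n}$ for $0<\varepsilon\le1$.*

*Proof.* Fix $D\in\mathcal D$. The Jacobian of $x\mapsto(I-D)x+DF_\varepsilon(x)$ is the sum of the $P_0$-matrix $DF'(x)$ and a diagonal matrix with entries in $[\varepsilon,1]$. Its determinant is at least $\varepsilon^n$ and its norm is at most $1+L$. So its inverse has norm at most $(1+L)^{n-1}\varepsilon^{-n}$. By Hadamard's theorem [13], a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobians is a diffeomorphism. The inverse map therefore has the stated Lipschitz constant, which is (2.2). $\square$

The last lemma of this section also follows from Rump's cycle bound [14]. We give a direct proof.

**Lemma 2.3.** *Suppose that all principal minors of $B\in\mathbb R^{n\times n}$ have modulus at most $K$. Then the product of the entries of $B$ along any cycle is bounded in modulus by a constant depending only on $n$ and $K$.*

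*Proof.* Let $\mu$ be the largest geometric mean of the moduli of the entries along a cycle. We may assume $\mu>0$. Let $\pi_j$ be the largest product of the numbers $|B_{kl}|/\mu$ along a walk ending at $j$, where the empty walk has product one. The matrix $B'=(\pi_iB_{ij}/(\mu\pi_j))$ has entries in $[-1,1]$ and a cycle with product $\pm1$.

The matrices with these two properties form a compact set. Each of them has a nonzero principal minor of positive order: a shortest cycle has no chords, so the minor on its vertex set is its product, up to sign. Hence $|p_U(B')|\ge c_n>0$ for some $U\ne\emptyset$. Since $p_U(B)=\mu^{|U|}p_U(B')$, we obtain $\mu\le\max\{1,K/c_n\}$. $\square$

## 3. A Balanced Regularization

In this section and the next, $M$ is a fixed $P_0$-matrix and $\varepsilon>0$ is sufficiently small. The positive constants $c$, $C$, and those in $O(\cdot)$ may depend on $M$ but not on $\varepsilon$. They may change from line to line.

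Put $\Phi(A)=\prod_{U\subseteq N}p_U(A)$. A *balanced regularization* of $M$ is a maximizer $A=A(\varepsilon)$ of

$$\Psi(A)=\Phi(A)\exp(-\|A-M\|/\varepsilon) \tag{3.1}$$

over the compact set of $P_0$-matrices with $\|A-M\|\le1$. The name refers to the cancellation in (3.2).

**Proposition 3.1.** *A balanced regularization $A$ is a $P$-matrix. It satisfies $\|A-M\|=O(\varepsilon)$ and*

$$\Big\|\sum_{U\subseteq N}X_U(A)\Big\|\le\frac1\varepsilon. \tag{3.2}$$

*Proof.* For $0<r\le1$, let $\Phi^*(r)$ be the maximum of $\Phi$ over the $P_0$-matrices within distance $r$ of $M$. This function is semialgebraic and nondecreasing. It is positive because $M+rI$ is a $P$-matrix. A positive semialgebraic function is asymptotic, as $r\downarrow0$, to a positive multiple of a rational power of $r$ [2]. Hence there is $a\ge0$ with

$$cr^a\le\Phi^*(r)\le Cr^a\qquad(0<r\le1).$$

It follows that $\Psi(A)\ge e^{-1}\Phi^*(\varepsilon)\ge c\varepsilon^a>0$, so $A$ is a $P$-matrix. If $\tau=\|A-M\|/\varepsilon$ is positive, then also $\Psi(A)\le C(\tau\varepsilon)^ae^{-\tau}$. Thus $e^\tau\le C\tau^a$, and $\tau$ is bounded.

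In particular, $A$ is interior to the feasible set. For any matrix $E$ and small $s>0$, maximality gives

$$\log\Phi(A+sE)-\log\Phi(A)\le s\|E\|/\varepsilon.$$

Dividing by $s$ and letting $s\downarrow0$, we get $\operatorname{tr}\big(\sum_UX_U(A)E\big)\le\|E\|/\varepsilon$. Matrices $E$ of rank one now yield (3.2). $\square$

**Proposition 3.2.** *A balanced regularization satisfies*

$$p_V(A)\le C\varepsilon^{-|U\triangle V|}\,p_U(A)\qquad\text{for all }U,V\subseteq N. \tag{3.3}$$

*Proof.* The entry $(X_U)_{ii}$ equals $p_{U\setminus\{i\}}/p_U$ if $i\in U$, and zero otherwise. The entry $(A-AX_UA)_{ii}$ equals $p_{U\cup\{i\}}/p_U$ if $i\notin U$, and zero otherwise. In each family the numbers are nonnegative, and their sum over $U$ is $O(1/\varepsilon)$ by (3.2). This proves (3.3) for $|U\triangle V|=1$. The general case follows by changing one index at a time. $\square$

Property (3.3) alone can be achieved by an explicit formula. Replacing a pair $(x,y)$ with $y=Mx$ by $(x+\varepsilon y,\,y+\varepsilon x)$, as in [9], leads to the matrix

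$$A=(M+\varepsilon I)(I+\varepsilon M)^{-1}. \tag{3.4}$$

**Proposition 3.3.** *The matrix (3.4) is a $P$-matrix satisfying $\|A-M\|=O(\varepsilon)$ and (3.3).*

*Proof.* The distance estimate is clear. We have

$$(I-D_U+D_UA)(I+\varepsilon M)=(I-D_U)(I+\varepsilon M)+D_U(M+\varepsilon I).$$

Expanding the determinant by linearity in each row gives

$$p_U(A)\det(I+\varepsilon M)=\sum_{Y\subseteq N}\varepsilon^{|U\triangle Y|}p_Y(M).$$

All terms are nonnegative, and the term $Y=\emptyset$ is positive. The triangle inequality for $|U\triangle Y|$ gives (3.3) with $C=1$. $\square$

## 4. Upper Bounds for Linear Problems

We say that $M$ *admits the exponent* $\gamma\geq0$ if, for all small $\varepsilon$, there is a $P$-matrix $A$ with $\|A-M\|=O(\varepsilon)$ and $\rho(A)=O(\varepsilon^{-\gamma})$. By Lemma 2.2 and a rescaling of $\varepsilon$, the matrix $M$ then has linear $\varepsilon$-regularizations with $\kappa=O(\varepsilon^{-\gamma})$.

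The central estimate concerns irreducible matrices. It shows that a path from $j$ to $i$ limits the $(i,j)$ entry of the inverse of every principal submatrix.

**Lemma 4.1.** *Let $M$ be irreducible, let $i\ne j$, and put $J=N\setminus\{i,j\}$. Let $T^*\subseteq J$ be the set of interior vertices of a shortest path from $j$ to $i$ in the digraph of $M$. Suppose that the $P$-matrices $A=M+O(\varepsilon)$ satisfy (3.3). Then, for $T\subseteq J$, $U=T\cup\{i,j\}$, and $k=|T\triangle T^*|$,*

$$|X_U(A)_{ij}|=O\big(\varepsilon^{-1-\lfloor k/2\rfloor}\big). \tag{4.1}$$

*Proof.* For $Y\subseteq J$, let $g_Y(A)$ and $h_Y(A)$ be the $(i,j)$ and $(j,i)$ entries of the adjugate of the principal submatrix on $Y\cup\{i,j\}$. Thus $X_U(A)_{ij}=g_T(A)/p_U(A)$.

Let $j=l_0,l_1,\dots,l_r=i$ be the shortest path. Up to sign, $h_{T^*}(M)$ is the minor with rows $l_0,\dots,l_{r-1}$ and columns $l_1,\dots,l_r$. Since the path has no shortcuts, this submatrix is triangular with nonzero diagonal. Hence

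$$h_{T^*}(M)\neq0\qquad\text{and}\qquad|h_{T^*}(A)|\ge c. \tag{4.2}$$

Introduce variables $z_l$, $l\in J$, and write $A_l$ for row $l$ of $A$. Let $B(z)$ be the matrix whose row $l$ is

$$A_l\quad(l=i,j),\qquad A_l+z_le_l^T\quad(l\in T),\qquad e_l^T+z_lA_l\quad(l\in J\setminus T).$$

With $z^Y=\prod_{l\in Y}z_l$ and sums over $Y\subseteq J$, define

$$g=\sum_Yg_{T\triangle Y}(A)z^Y,\qquad h=\sum_Yh_{T\triangle Y}(A)z^Y,\qquad f_S=\sum_Yp_{U\triangle(Y\cup S)}(A)z^Y\quad(S\subseteq\{i,j\}).$$

By linearity in the rows, $g$ and $h$ are the $(i,j)$ and $(j,i)$ entries of $\operatorname{adj}B(z)$. Likewise, $f_S$ is the determinant of $B(z)$ with the rows and columns in $S$ deleted. The Desnanot–Jacobi identity therefore reads

$$gh=f_{\{i\}}f_{\{j\}}-f_\emptyset f_{\{i,j\}}. \tag{4.3}$$

This is a polynomial identity, so it also holds with $M$ in place of $A$. We distinguish two cases.

(i) $g_T(M)=0$. For a polynomial $f$, let $|f|_\varepsilon$ be the largest modulus of a coefficient of $z\mapsto f(\varepsilon z)$. If $f$ and $\tilde f$ are affine in each variable, then

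$$c|f|_\varepsilon|\tilde f|_\varepsilon\le|f\tilde f|_\varepsilon\le C|f|_\varepsilon|\tilde f|_\varepsilon.$$

Indeed, substitution reduces this to $\varepsilon=1$. There it follows by compactness, since a product of nonzero polynomials is nonzero.

By (3.3), $|f_S|_\varepsilon\le C\varepsilon^{-|S|}p_U(A)$. Also $|g|_\varepsilon\ge|g_T(A)|$, and $|h|_\varepsilon\ge c\varepsilon^k$ by (4.2). Hence (4.3) gives

$$|g_T(A)|\,\varepsilon^{k+2}\le Cp_U(A)^2.$$

In the present case $g_T(A)=O(\varepsilon)$, so

$$\frac{|g_T(A)|}{p_U(A)}\le C|g_T(A)|^{1/2}\varepsilon^{-(k+2)/2}=O\big(\varepsilon^{-(k+1)/2}\big).$$

Since $(k+1)/2\le1+\lfloor k/2\rfloor$, this implies (4.1).

(ii) $g_T(M)\ne0$. Consider (4.3) for $M$. The polynomial $g$ has a nonzero constant term, and $h$ has a nonzero term of degree $k$. So the lowest-degree part of $gh$ is nonzero and has degree at most $k$.

Each term of degree $d$ in the expansion of the right side has a coefficient $\pm p_V(M)p_{V'}(M)$ with

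$$|U\triangle V|+|U\triangle V'|=d+2.$$

Consequently there is a set $V$ with $p_V(M)>0$ and $|U\triangle V|\le1+\lfloor k/2\rfloor$. Then $p_V(A)\ge c$, and (3.3) gives $p_U(A)\ge c\varepsilon^{1+\lfloor k/2\rfloor}$. As $g_T(A)=O(1)$, we again obtain (4.1). $\square$

**Theorem 4.1.** *Let $M$ be an irreducible $P_0$-matrix of order $n$.*

(i) *If $n\ge2$, the matrix (3.4) satisfies $\kappa(A)=O(\varepsilon^{-\lfloor n/2\rfloor})$.*

(ii) *If $n\ge3$, a balanced regularization satisfies $\kappa(A)=O(\varepsilon^{-\lfloor(n-1)/2\rfloor})$.*

*Proof.* By Lemma 2.2 it suffices to bound the entries of all $X_U(A)$. In both cases (3.3) holds, so the diagonal entries are $O(1/\varepsilon)$. Part (i) now follows from Lemma 4.1, because $k\le n-2$.

For (ii), fix $i\neq j$. Only one set $T$, namely $J\setminus T^*$, has $k=n-2$. For all other $T$, the exponent in (4.1) is at most

$$1+\lfloor(n-3)/2\rfloor=\lfloor(n-1)/2\rfloor.$$

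Thus all terms of $\sum_UX_U(A)_{ij}$, except possibly one, obey the required bound. The sum is $O(1/\varepsilon)$ by (3.2), so the remaining term obeys it too. $\square$

For reducible matrices we use the following observation. If the diagonal blocks of a block triangular matrix admit the exponents $\gamma_1,\dots,\gamma_r$, then the matrix admits their sum. Indeed, after each diagonal block is regularized, every principal submatrix is block triangular, and block back substitution bounds its inverse.

This is too wasteful for blocks of order one. The next lemma couples such a block to a small neighbor.

**Lemma 4.2.** *Let $B$ be an irreducible $P_0$-matrix of order one or two, let $a\ge0$, and let $b$ be any vector. Then*

$$M=\begin{pmatrix}a&b^T\\0&B\end{pmatrix}$$

*admits the exponent one.*

*Proof.* A fixed positive diagonal similarity does not change the admitted exponents. If $B$ has order two, we may therefore assume $|B_{12}|=|B_{21}|$. Then $B$ is either a symmetric $P_0$-matrix or the sum of a nonnegative diagonal matrix and a skew-symmetric matrix. So, for either order, $v^TBv\ge0$ for all $v$, and $\rho(B+\varepsilon I)\le1/\varepsilon$. If $a>0$, the observation above finishes the proof.

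Let $a=0$, and put

$$A=\begin{pmatrix}\varepsilon&b^T\\-\varepsilon b&B+\varepsilon I\end{pmatrix}=Q\begin{pmatrix}\varepsilon&0\\0&I\end{pmatrix},\qquad Q=\begin{pmatrix}1&b^T\\-b&B+\varepsilon I\end{pmatrix}.$$

Since $x^TQx\ge\varepsilon\|x\|^2$, both $Q$ and $A$ are $P$-matrices, and $\rho(Q)\le1/\varepsilon$. The matrix $X_U(A)$ is obtained from $X_U(Q)$ by dividing its first row by $\varepsilon$. It remains to show that this row is $O(1)$ when $U=\{1\}\cup V$.

This is clear for $V=\emptyset$. Otherwise, set $G=B_{VV}+b_Vb_V^T$. The first row of $Q_{UU}^{-1}$ is

$$(1-w^Tb_V,\ -w^T),\qquad w^T=b_V^T(G+\varepsilon I)^{-1}.$$

If $Gv=0$, then $v^TB_{VV}v+(b_V^Tv)^2=0$, so $b_V^Tv=0$. Hence $b_V^T=u^TG$ for a vector $u$ independent of $\varepsilon$. It follows that

$$\|w\|=\|u^T(I-\varepsilon(G+\varepsilon I)^{-1})\|\le2\|u\|.\qquad\square$$

**Theorem 4.2.** *Let $M$ be a $P_0$-matrix of order $n$. There is a constant $C_M$ such that, for every sufficiently small $\varepsilon>0$, some $P$-matrix $A$ satisfies*

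$$\|A-M\|\le\varepsilon,\qquad\kappa(A)\le C_M\,\varepsilon^{-\lceil n/2\rceil}.$$

*Proof.* After a simultaneous permutation of rows and columns, $M$ is block upper triangular with irreducible diagonal blocks. We group these blocks, starting from the top. If the first ungrouped block has order at least two, it forms a group alone. If it has order one, it forms a group with the next block. At most one block is left over, and it has order one.

Every group of order $s$ admits the exponent $\lfloor s/2\rfloor$:

- For a single block, use Theorem 4.1(i).
- For a block of order one followed by a block of order one or two, use Lemma 4.2.
- For a block of order one followed by a block of order $r\ge3$, Theorem 4.1(ii) gives $1+\lfloor(r-1)/2\rfloor=\lfloor s/2\rfloor$.

A leftover block admits the exponent one. The sum of all exponents is therefore at most $\lfloor n/2\rfloor$ if no block is left over, and at most $\lfloor(n-1)/2\rfloor+1=\lceil n/2\rceil$ otherwise. $\square$

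## 5. Lower Bounds for Linear Problems

Let $m=\lceil n/2\rceil$, and define $\hat M\in\mathbb R^{n\times n}$ by

$$(\hat Mx)_k=\begin{cases}0,&k=1,\\x_{k-1},&k\text{ even},\\-x_{k-2}-x_{k-1},&k\ge3\text{ odd}.\end{cases} \tag{5.1}$$

This matrix is strictly lower triangular, so it is a $P_0$-matrix. Since $\hat M^{n-1}\ne0=\hat M^n$, its Tikhonov regularization has condition number of exact order $\varepsilon^{-n}$.

Consecutive odd indices are joined both directly and through an even index, and these two routes enter principal minors with opposite signs. This severely restricts the entries that a regularization can place above the diagonal. In this section constants depend only on $n$.

**Lemma 5.1.** *Let $A$ be a $P_0$-matrix with $\|A-\hat M\|\le\varepsilon\le\frac12$. Let $\nu(a,b)$ be the number of odd integers in $[a,b]$. Then*

$$|A_{ab}|\le C\varepsilon^{\nu(a,b)}\qquad(1\le a\le b\le n). \tag{5.2}$$

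*Proof.* Let $Z$ be diagonal, with entries $\varepsilon$ at odd indices and $1$ at even indices. The first row of $A+Z$ is $O(\varepsilon)$. For odd $k\ge3$, the sum of rows $k-1$ and $k$ of $A+Z$ is $O(\varepsilon)$ by (5.1). All rows are $O(1)$. Hence $\det(A+Z)\le C\varepsilon^m=C\det Z$, that is,

$$\sum_Up_U(Z^{-1}A)=\det(I+Z^{-1}A)\le C.$$

The terms are nonnegative, so each is bounded. Apply Lemma 2.3 to $Z^{-1}A$ and the cycle $a\to b\to b-1\to\dots\to a$, which is a loop if $a=b$. We get

$$|A_{ab}A_{b,b-1}\cdots A_{a+1,a}|\le C\varepsilon^{\nu(a,b)}.$$

The subdiagonal entries of $A$ have modulus at least $\frac12$, and (5.2) follows. $\square$

**Theorem 5.1.** *There are $c,\varepsilon_0>0$, depending only on $n$, such that for $0<\varepsilon\le\varepsilon_0$ every $\varepsilon$-regularization $R$ of $\hat M$, linear or not, satisfies*

$$\kappa(R)\ge c\,\varepsilon^{-\lceil n/2\rceil}.$$

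*More precisely, if $\kappa(R)<\infty$, then for each $s>0$ there is $y\ge0$ with*

$$\|W_{R,0}(y)\|\le s,\qquad\|y\|\ge cs\,\varepsilon^{-\lceil n/2\rceil}. \tag{5.3}$$

*Proof.* Since $W_{R,0}(0)=0$, it suffices to prove (5.3). By Lemma 2.1, NCP$(R-se_1)$ has a solution $y$. The first component of $W_{R,0}(y)$ lies in $[0,s]$, and the others vanish. This gives the first inequality.

Let $\mathcal K$ be the compact convex set of matrices that satisfy $\|A-\hat M\|\le\varepsilon$ and (5.2). The Lipschitz map $R$ is differentiable almost everywhere, and its Jacobians lie in $\mathcal K$ by Lemmas 2.1 and 5.1. So do the Jacobians of its mollifications. Integrating these from $0$ to $y$ and passing to the limit, we find $A\in\mathcal K$ with $R(y)=Ay$. Thus

$$y\ge0,\qquad Ay\ge se_1.$$

Put $\eta_b=\varepsilon^{\lceil b/2\rceil}y_b$ and $\sigma_a=\sum_{b\ge a}\eta_b$. The first row and (5.2) give $s\le C\sigma_1$. For odd $a\ge3$, row $a$ gives

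$$y_{a-2}+y_{a-1}\le\varepsilon\sum_{b<a}y_b+C\sum_{b\ge a}\varepsilon^{\lceil b/2\rceil-(a-1)/2}y_b.$$

Multiplying by $\varepsilon^{(a-1)/2}$, we obtain $\eta_{a-2}+\eta_{a-1}\le\varepsilon\sigma_1+C\sigma_a$, and hence

$$\sigma_{a-2}\le(1+C)\sigma_a+\varepsilon\sigma_1.$$

Using this for $a=3,5,\dots,2m-1$ yields $\sigma_1\le C\sigma_{2m-1}+C\varepsilon\sigma_1$. For small $\varepsilon$ the last term can be absorbed on the left. Finally, $\sigma_{2m-1}\le2\varepsilon^m\|y\|$. So $s\le C\varepsilon^m\|y\|$, which proves (5.3). $\square$

Theorems 4.2 and 5.1 show that the optimal exponent for $P_0$-matrices of order $n$ is exactly $\lceil n/2\rceil$. They also settle how far [15, Proposition 2.2] extends to these matrices. That proposition is stated for the Fischer–Burmeister residual, which is within constant factors of the natural residual [16].

**Corollary 5.1.** *Fix $C_0>0$. For a family $R_\varepsilon$ of $\varepsilon$-regularizations with finite condition numbers, put*

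$$\Gamma_q(\varepsilon)=\sup\{\|y\|:\|W_{R_\varepsilon,q}(y)\|\le C_0\varepsilon\}.$$

(i) *Every $P_0$-matrix $M$ of order $n$ has such a family, independent of $q$, with $\Gamma_q(\varepsilon)=O(\varepsilon^{1-\lceil n/2\rceil})$ for each $q$ for which NCP$(M+q)$ is solvable. The implied constant depends on $M$, $q$, and $C_0$.*

(ii) *For $\hat M$ and the solvable instance $q=0$, every such family has $\Gamma_0(\varepsilon)\ge cC_0\varepsilon^{1-\lceil n/2\rceil}$ for small $\varepsilon$.*

*Proof.* If $x^*$ solves NCP$(M+q)$, then $\|W_{R_\varepsilon,q}(x^*)\|\le\varepsilon\|x^*\|$. By (2.1), each $y$ in the supremum satisfies

$$\|y-x^*\|\le(C_0+\|x^*\|)\,\varepsilon\,\kappa(R_\varepsilon).$$

Now (i) follows from Theorem 4.2. For (ii), take $s=C_0\varepsilon$ in (5.3). $\square$

The matrix $\hat M$ is triangular. We show next that an exponent growing linearly with $n$ is also unavoidable for irreducible matrices.

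**Proposition 5.1.** *For every $n\ge5$ there is an irreducible $P_0$-matrix of order $n$ all of whose $\varepsilon$-regularizations satisfy $\kappa(R)\ge c\varepsilon^{-\lfloor(n+1)/3\rfloor}$ for small $\varepsilon$.*

*Proof.* Let $r=\lfloor(n+1)/3\rfloor$, and start with the matrix (5.1) of order $2r-1$. Call the $r+1$ indices $1,2,4,\dots,2r-2,2r-1$ *stations*. There are at least $r$ unused indices. Use all of them to form a directed path that starts at $1$, visits the stations in increasing order, and ends at $2r-1$, with at least one new index between consecutive stations. Give its last arc the entry $+1$ and its other arcs the entry $-1$. All remaining new entries are zero. The resulting matrix is irreducible.

Between successive visits to stations, a cycle either moves up to the next station along the new path or moves down along old arcs. Since it repeats no vertex, it consists of one ascent and one descent. It then has exactly one entry $+1$. This is the first arc of the descent if its top station is even, and the last arc of the new path otherwise. A cycle of length $l$ thus has product $(-1)^{l-1}$, which is its sign as a permutation. Every term of every principal minor is therefore nonnegative.

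Let $R$ be an $\varepsilon$-regularization with $\kappa(R)<\infty$. Let $A$ be one of its Jacobians and $A'$ the leading principal submatrix of order $2r-1$. Then $A'$ is an $\varepsilon$-regularization of (5.1). Taking $x$, $y$, and $D$ supported on these indices in (2.2) gives $\kappa(A')\le\kappa(A)\le\kappa(R)$. Theorem 5.1 completes the proof. $\square$

## 6. Lower Bounds for Nonlinear Problems

We now show that the exponent in Proposition 2.1 cannot be lowered by any choice of regularization. Throughout this section, $n\ge2$.

We use the Poincaré–Miranda theorem [12]: a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component is nonnegative on one of the two faces orthogonal to $e_i$ and nonpositive on the other.

**Lemma 6.1.** *Let $I_1,\dots,I_K$, $K\ge2$, be compact intervals at mutual distance at least $d>0$. Let $a>0$, and let the function $\varphi$ be at least $a$ at one endpoint of each interval and at most $-a$ at the other. Suppose that $R$ is continuous and that, on $(I_1\cup\dots\cup I_K)^n$,*

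$$|R_1(x)|\le a,\qquad|R_{i+1}(x)-\varphi(x_i)|\le a\quad(1\le i<n).$$

*Then $\kappa(R)\ge d(K^n-1)/(2a)$.*

*Proof.* Choose $t_l\in I_l$ for each $l$. For $k\in\{1,\dots,K\}^n$, apply the Poincaré–Miranda theorem to $(R_2,\dots,R_n)$ on the box

$$I_{k_1}\times\dots\times I_{k_{n-1}}\times\{t_{k_n}\}.$$

We obtain $K^n$ points at mutual distance at least $d$, all of which $R$ maps into the segment $[-a,a]\,e_1$. Two of their images are at distance at most $2a/(K^n-1)$. Apply (2.2) with $D=I$ to these two points. $\square$

**Theorem 6.1.** *The map*

$$F(x)=(0,\ \sin x_1,\ \dots,\ \sin x_{n-1})$$

*is an analytic $1$-Lipschitz $P_0$-function. For $0<\varepsilon\le1/(16\sqrt n)$, every $\varepsilon$-regularization $R$ of $F$ satisfies*

$$\kappa(R)\ge(16\sqrt n\,\varepsilon)^{-n}.$$

*Proof.* If $i$ is the first index with $x_i\ne y_i$, then $F_i(x)=F_i(y)$. So $F$ is a $P_0$-function, and its other properties are clear.

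Let $K=\lfloor1/(8\sqrt n\,\varepsilon)\rfloor$. Then $K\ge2$ and $K\ge1/(16\sqrt n\,\varepsilon)$. Put

$$I_l=[2\pi l-\pi/2,\ 2\pi l+\pi/2]\subset(0,8K)\qquad(1\le l\le K). \tag{6.1}$$

On $[0,8K]^n$ we have $\|R(x)-F(x)\|\le\varepsilon\|x\|\le1$. Lemma 6.1 with $\varphi=\sin$, $a=1$, and $d=\pi$ gives

$$\kappa(R)\ge\pi(K^n-1)/2\ge K^n.\qquad\square$$

The points used in this proof may be far from the origin. At the cost of a logarithmic factor, the same effect occurs in a fixed cube, for a problem with a nonempty bounded solution set as in [15, Theorem 4.2].

**Theorem 6.2.** *There is a continuously differentiable Lipschitz $P_0$-function $F$, for which NCP$(F)$ has a nonempty bounded solution set, with the following property. For all small $\varepsilon>0$, every continuous $R$ with $\|R(x)-F(x)\|\le\varepsilon$ on $[0,1]^n$ satisfies*

$$\kappa(R)\ge c\,\varepsilon^{-n}\big(\log(1/\varepsilon)\big)^{-3n},$$

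*where $c>0$ depends only on $n$.*

*Proof.* Let $\varphi(s)=0$ for $s\le0$, and let $\varphi(s)=s^3e^{-1/s}\sin(e^{1/s})$ for $0<s\le1$. As $s\downarrow0$,

$$\varphi'(s)=(3s^2+s)e^{-1/s}\sin(e^{1/s})-s\cos(e^{1/s})\to0.$$

So $\varphi$ extends to a bounded Lipschitz $C^1$ function on $\mathbb R$. Let $\theta$ be a nondecreasing Lipschitz $C^1$ function that vanishes on $(-\infty,1]$ and tends to infinity. Define

$$F_1(x)=\theta(x_1),\qquad F_i(x)=\theta(x_i)+\varphi(x_{i-1})\quad(i\ge2).$$

Considering the first index at which two vectors differ shows that $F$ is a $P_0$-function. The origin solves NCP$(F)$. The solution set is bounded, because $F_i(x)>0$ whenever $x_i$ is large.

Let $K$ be the largest integer with

$$a:=\frac1{8K\log^3(8K)}\ge\varepsilon.$$

For small $\varepsilon$ we have $K\ge2$ and $K\ge c/(\varepsilon\log^3(1/\varepsilon))$. Take the images of the intervals (6.1) under $\lambda\mapsto1/\log\lambda$. They lie in $(0,1)$. At the two endpoints of each image, $\varphi$ has opposite signs and modulus $1/(\lambda\log^3\lambda)\ge a$.

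The derivative of $1/\log\lambda$ has modulus at least $a$ on $[3\pi/2,8K]$. Hence the images are at mutual distance at least $\pi a$. Lemma 6.1 now gives $\kappa(R)\ge\pi(K^n-1)/2\ge K^n$. $\square$

## 7. Conclusions

The error bound of order $1/\varepsilon$ behind Sun's boundedness theorem has two sharp counterparts in the $P_0$ class. For Lipschitz $C^1$ maps the optimal order is $\varepsilon^{-n}$, and Tikhonov regularization attains it. For linear maps the optimal order is $\varepsilon^{-\lceil n/2\rceil}$. About half of the Tikhonov exponent is therefore due to the choice of regularization, and the rest cannot be removed.

Our upper bounds for matrices are asymptotic, with constants depending on the matrix. We do not know whether Theorem 4.2 holds with a constant depending only on $n$ and $\|M\|$. The balanced regularization involves all principal minors, and we make no claim that it can be computed efficiently. For irreducible matrices of order $n\geq 2$, however, the explicit formula (3.4) already gives the exponent $\lfloor n/2\rfloor$. For $n\ge5$ the optimal exponent in the irreducible class lies between $\lfloor(n+1)/3\rfloor$ and $\lfloor(n-1)/2\rfloor$, and its exact value for general $n$ remains open.
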